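\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\let\hat\widehat
\let\tilde\widetilde
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ee}{\mathbf{e}}

\title{\bf The minimax rate for estimating the conditional GPS density over a day}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the conditional GPS density of Wu, Chen and Dobra can be estimated when the squared error is integrated over both space and time of day. The data are $m$ noisy records from each of $n$ IID bounded Lipschitz trajectories in the plane. The errors are IID from one unknown centered density whose derivatives up to order two decay exponentially. With evenly spaced timestamps, the minimax risk is of order $n^{-1}+m^{-2}$, the same as for the time-averaged density. With IID uniform timestamps, it is of order
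\[
n^{-1}+(nm)^{-2/3}\bigl\{1+m^{-2/9}(\log n)^{1/3}\bigr\}.
\]
This rate has two phase transitions, and it shows that dependent records can be more useful than the same number of independent ones. Under both designs, every linear estimator has worst-case risk at least of order $(nm)^{-4/7}$. This includes all kernel estimators whose bandwidths do not depend on the recorded locations. We attain the optimal rates with a nonlinear, computationally expensive estimator.
\end{abstract}

\section{Introduction}

A phone that logs its position for a few weeks gives a detailed picture of its owner's routine. Many questions about this routine involve the clock as well as the map. Exposure to traffic pollution, for instance, depends on the hour at which a road is used. It is therefore natural to estimate the distribution of a person's location at every time of day.

\citet{wu2025} gave this problem a statistical formulation. Each day has a random trajectory of bounded speed, and each GPS record is a point of that trajectory plus an error. The density of a record at time $t$ is the \emph{conditional GPS density}, and its integral over $t$ is the \emph{average GPS density}. For $n$ days with $m$ evenly spaced records each, they state a mean integrated squared error bound for a kernel estimator of the conditional density. After tuning, the bound is of order $n^{-1}+m^{-2/3}$. They give no lower bound.

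One would expect the conditional density to be much the harder target, since it has a third argument in which it is only Lipschitz. However, the same error density acts at every time, and only the latent position moves. A linear smoother cannot fully exploit this structure.

Our goal is to find the best possible rate when the squared error is integrated over space and over the day. We keep the smoothness assumptions of \citet{wu2025}. In place of their compact support condition, we assume bounded trajectories and exponentially decaying errors. We prove three results.
\begin{enumerate}
\item With evenly spaced timestamps, the minimax risk is of order $n^{-1}+m^{-2}$. This is also the minimax rate for the average density, so resolving the time of day costs only a constant factor.
\item With IID uniform timestamps, the minimax risk is of order
\[
\frac1n+\frac1{(nm)^{2/3}}+\frac{(\log n)^{1/3}}{n^{2/3}m^{8/9}}.
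\]
Each term dominates in some range of $m$.
\item Under either design, no linear estimator has a worst-case risk of smaller order than $(nm)^{-4/7}$. When $m\asymp\sqrt n$, this is $n^{-6/7}$, whereas the minimax rate is $n^{-1}$.
\end{enumerate}

\subsection{Related work}

The closest work is \citet{wu2025}, whose model and targets we use. A later paper by the same authors \citep{wu2026} studies activity spaces built from polygons and roads. Our two designs are the common and independent designs of \citet{cai2011}. For the mean of a random curve with one derivative, they obtained the rates $n^{-1}+m^{-2}$ and $n^{-1}+(nm)^{-2/3}$. Our lower bounds of order $n^{-1}$ and $m^{-2}$ are simple arguments of the same kind.

General minimax theory for conditional densities \citep{efromovich2007,li2021} uses smoothness in each variable separately. With $N$ independent observations, two derivatives in the plane and one in time, this leads to a squared error of order $N^{-1/2}$. \citet{yao2025} estimate a flow of densities from independent snapshots with known Gaussian errors, and obtain rates that depend on the dimension only through logarithms. In our problem the error density is unknown and has only two derivatives, and the records are dependent. \citet{yi2026} find minimax rates for the velocity field of a flow observed without noise. For that different target they also find a logarithm in dimension two, and an advantage of trajectories over snapshots.

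Several of our tools are borrowed. The upper bound uses Maurey's sampling argument \citep{pisier1981} in the multilevel form developed for convex hulls \citep{ckp1999}. \citet{siegel2024} combine that argument with local polynomial approximation, as we do. Selection from a large list of linear spaces follows \citet{bbm1999}. The lower bound passes from a global to a local packing as in \citet{yang1999}. It also uses a quantitative form of a theorem of \citet{wainger1965}, that a $C^1$ function of two variables need not have an absolutely convergent Fourier series; see also \citet{kislyakov2024}. The suboptimality of linear estimators over some function classes is classical \citep{dj1998}.

\subsection{Outline}

Section~\ref{sec:model} recalls the model and defines the risk. Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:theory} states the minimax theorems. Section~\ref{sec:example} presents the movement model that forces the logarithmic term. The assumptions and all proofs are in the supplementary material.

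\section{Statistical framework of GPS data}\label{sec:model}

\subsection{Latent trajectories and timestamps}

A day is the interval $[0,1]$ with the circular distance $d_T(t,t')=\min\{|t-t'|,1-|t-t'|\}$. We observe the pairs $(X_{i,j},t_{i,j})$, where
\[
X_{i,j}=S_i(t_{i,j})+\epsilon_{i,j}\in\R^2,\qquad i=1,\ldots,n,\quad j=1,\ldots,m.
\]
The trajectories $S_i$ are IID from $P_S$, and the errors are IID with density $f_\epsilon$. Trajectories, errors and timestamps are mutually independent. We write $N=nm$.

Both $P_S$ and $f_\epsilon$ are unknown. The trajectories stay in a disc of radius $R$ and have speed at most $\bar v$. The density $f_\epsilon$ lies in the class $\mathcal E$ of centered $C^2$ densities whose derivatives up to order two are bounded by $Me^{-|x|}$. These are Assumptions~\ref{ass:S} and \ref{ass:f} in Appendix~\ref{sec:ass}. Throughout, $c$, $C$ and the constants implicit in $\asymp$ and $\lesssim$ are positive and depend only on $R,\bar v,M$.

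{\bf Even-spacing design.} The timestamps are $t_{i,j}=(2j-1)/(2m)$.

{\bf Uniform design.} The timestamps are IID uniform on $[0,1]$. The records of a day are then labeled in random order rather than chronologically.

\subsection{GPS densities and their risk}

The conditional and average GPS densities are
\[
F(x,t)=f_{GPS}(x|t)=\E f_\epsilon(x-S(t)),\qquad f_{GPS}(x)=\int_0^1F(x,t)\,dt.
\]
We regard $F$ as an element of $\mathcal H=L^2(\R^2\times[0,1])$. An unadorned $\|\cdot\|$ denotes the norm of the Hilbert space at hand. The minimax risk is
\[
\mathcal R_{n,m}=\inf_{\hat F}\ \sup_{P_S,f_\epsilon}\ \E\int_0^1\!\!\int_{\R^2}\bigl(\hat F(x,t)-F(x,t)\bigr)^2\,dx\,dt .
\]
Let $\mathcal R^{\rm av}_{n,m}$ be the minimax mean integrated squared error for the average density. Integrating an estimator over $t$ and applying Jensen's inequality shows that $\mathcal R^{\rm av}_{n,m}\le\mathcal R_{n,m}$.

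\section{Estimating the conditional GPS density}\label{sec:est}

\subsection{Linear estimators}

We call an estimator \emph{linear} if it has the form
\begin{equation}\label{eq:linear}
\hat F=\sum_{i=1}^n\sum_{j=1}^m k_{i,j}(X_{i,j}),
\end{equation}
where the maps $k_{i,j}:\R^2\to\mathcal H$ may depend on all the timestamps but not on the recorded locations. The conditional kernel estimator and the daily average estimator of \citet{wu2025} are linear for any kernels and any bandwidths chosen from the timestamps. So are projection estimators on a fixed basis.

\subsection{Pilot-centered projection estimator}

Our estimator guesses the error density and a coarse description of where the individual goes. Each guess defines a projection estimator, and held-out days choose among the guesses. Put
\[
\Lambda=1+m^{-1/3}\sqrt{\log n},\qquad K=\bigl\lceil (N/\Lambda)^{1/9}\bigr\rceil+1,\qquad \rho=1/K,\qquad r=\max\{m^{-1/3},\rho\}.
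\]
We assume $n\ge2$; for $n=1$ the estimator is zero. For $g\in\mathcal E$ and a trajectory $S$, write $g_S(x,t)=g(x-S(t))$.

{\bf Splitting the data.}
The first $n_1=\lceil n/2\rceil$ days are used for fitting and the others for selection. Within a day, the records with even index are the \emph{pilot records}. The other $m_1=\lceil m/2\rceil$ records give the points
\[
Y_{i,j}=(X_{i,2j-1},T_{i,j}),\qquad j=1,\ldots,m_1.
\]
Under the uniform design, $T_{i,j}=t_{i,2j-1}$. Under the even-spacing design, we draw $T_{i,j}$ independently and uniformly from $[(j-1)/m_1,j/m_1)$. This randomness can be averaged out at the end without increasing the risk.

{\bf Pilot locations.}
Cut the day into $K$ blocks $I$ of length $\rho$, with left endpoints $t_I$. Average the pilot locations of day $i$ whose timestamps are within $d_T$-distance $m^{-1/3}$ of $t_I$, using zero if there are none. Project the average onto the disc of radius $R$ and round it to the lattice $r\Z^2$. Call the result $q_{i,I}$.

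{\bf Local spaces.}
A small displacement from $y$ changes $g(\cdot-y)$ by approximately a directional derivative. The next lemma approximates these derivatives when $y$ is known to accuracy about $r$.

\begin{lemma}\label{lem:local}
For each $g\in\mathcal E$ there are numbers $a_j\ge0$ and subspaces $V_j\subset L^2(\R^2)$, $j\ge0$, such that $\sum_ja_j^2\le C$, $\dim V_j\le C4^j$, and
\[
\mathrm{dist}\bigl(\partial_\nu g(\cdot-y),V_j\bigr)\le C(1+|y|/r)^4\,r2^{-j}a_j\qquad\text{for all }y\in\R^2,\ \nu=1,2.
\]
\end{lemma}

Let $\mathcal H_I=L^2(\R^2\times I)$, with the norm $\|\cdot\|_I$ given by the measure $dx\,dt/\rho$. Thus $\|\cdot\|^2=\rho\sum_I\|\cdot\|_I^2$ on $\mathcal H$. Let $\phi_0=1$ and $\phi_l(t)=\sqrt2\cos(\pi l(t-t_I)/\rho)$ be the cosine basis on $I$. For $1\le l\le K^2$, set
\begin{equation}\label{eq:jl}
j(l)=\min\{j\ge0:\ ra_j4^{-j}\le l\rho^2\}.
\end{equation}
Let $\Pi_q$ be the orthogonal projection of $\mathcal H_I$ onto $\bigoplus_{l=1}^{K^2}V_{j(l)}(\cdot-q)\otimes\phi_l$, where $V_j(\cdot-q)$ is the space $V_j$ translated by $q$.

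{\bf A short list of global spaces.}
The local projection misses part of each day's density. The main point of the construction is that the \emph{average} of what it misses is close to one of relatively few small spaces.

\begin{proposition}\label{prop:list}
Fix $g\in\mathcal E$, a block $I$ and either design. The projections $\Pi_q$ have rank at most $C\Lambda K^2$. Moreover, there is a list $\mathcal W_{g,I}$ of at most $\exp(CK^2)$ subspaces of $\mathcal H_I$, each of dimension at most $C\Lambda K^2$, with the following property. For every $(P_S,f_\epsilon)$ satisfying Assumptions~\ref{ass:S} and \ref{ass:f}, the function
\[
\E\bigl[(\Id-\Pi_{q_{1,I}})\,g_{S_1}\bigr]
\]
is within $\|\cdot\|_I$-distance $C\rho^3$ of some space in the list.
\end{proposition}

{\bf Candidates and selection.}
Let $\mathcal G\subset\mathcal E$ be a smallest $\rho^3$-net of $\mathcal E$ in $L^2(\R^2)$. A \emph{guess} consists of a density $g\in\mathcal G$ and one space $W_I\in\mathcal W_{g,I}$ for each block. Given a guess, let $P$ be the orthogonal projection onto $\bigoplus_IW_I$, and define
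\[
\Pi_i=\bigoplus_I\Pi_{q_{i,I}},\qquad A_i=\Pi_i+P(\Id-\Pi_i).
\]
The operator $A_i$ has finite rank, so it has a kernel $A_i(\cdot,y)$. The candidate for this guess is
\begin{equation}\label{eq:cand}
\tilde F=\frac1{n_1m_1}\sum_{i\le n_1}\sum_{j\le m_1}A_i(\cdot,Y_{i,j}),
\end{equation}
truncated to take values in $[0,M]$. Our estimator $\hat F_*$ is a candidate $G$ that minimizes
\[
\|G\|^2-\frac2{(n-n_1)m_1}\sum_{i>n_1}\sum_{j\le m_1}G(Y_{i,j}).
\]

\section{Minimax theory}\label{sec:theory}

\subsection{Even-spacing design}

\begin{theorem}\label{thm:even}
Under Assumptions~\ref{ass:S} and \ref{ass:f} and the even-spacing design, for all $n,m\ge1$,
\[
\mathcal R_{n,m}\asymp\mathcal R^{\rm av}_{n,m}\asymp\frac1n+\frac1{m^2}.
\]
The estimator $\hat F_*$ attains this rate.
\end{theorem}

The first term comes from sampling $n$ days, and the second from movement between consecutive records. No separate term for spatial smoothing remains. The rate $n^{-1}$ is reached exactly when $m\gtrsim n^{1/2}$, whereas the bound $n^{-1}+m^{-2/3}$ requires $m\gtrsim n^{3/2}$.

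The term $n^{-1}$ appears in the general bounds of \citet{wu2025} but is dropped from their tuned rates. It cannot be dropped. In particular, the rate $(nm)^{-2/3}$ that their Proposition~6 gives for $n=o(m^{1/5})$ lies below the minimax risk.

\subsection{Uniform design}

When the timestamps change from day to day, there are no fixed gaps in which movement can hide. The term $m^{-2}$ disappears, and two finer terms become visible.

\begin{theorem}\label{thm:unif}
Under Assumptions~\ref{ass:S} and \ref{ass:f} and the uniform design, for all $n,m\ge1$,
\[
\mathcal R_{n,m}\asymp\frac1n+\Bigl(\frac\Lambda N\Bigr)^{2/3}\asymp\frac1n+\frac1{(nm)^{2/3}}+\frac{(\log n)^{1/3}}{n^{2/3}m^{8/9}}.
\]
The estimator $\hat F_*$ attains this rate.
\end{theorem}

The second term is the cost of estimating $f_\epsilon$ for an individual who never moves. The third is the cost of small movements on many scales at once; we explain it in Section~\ref{sec:example}. There are three regimes:
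\[
\mathcal R_{n,m}\asymp
\begin{cases}
n^{-2/3}m^{-8/9}(\log n)^{1/3},& m\lesssim(\log n)^{3/2},\\
(nm)^{-2/3},&(\log n)^{3/2}\lesssim m\lesssim n^{1/2},\\
n^{-1},& m\gtrsim n^{1/2}.
\end{cases}
\]

Suppose that the total number $N$ of records is fixed. Taking one record per day makes all records independent and gives the risk $N^{-2/3}(\log N)^{1/3}$. The best order is $N^{-2/3}$, and it is obtained exactly when $(\log N)^{3/2}\lesssim m\lesssim N^{1/3}$. Dependence helps because the neighbors of a record reveal roughly where the individual was when it was taken.

{\bf Remark (smoother errors).}
The third term is tied to having exactly two derivatives. If the bound in Assumption~\ref{ass:f} is also imposed on third derivatives, our construction gives the upper bound $C\{n^{-1}+(nm)^{-2/3}\}$; see the end of Appendix~\ref{sec:upper}.

\subsection{Linear estimators}

\begin{theorem}\label{thm:linear}
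Under Assumptions~\ref{ass:S} and \ref{ass:f} and either design, every estimator of the form \eqref{eq:linear} satisfies
\[
\sup_{P_S,f_\epsilon}\E\|\hat F-F\|^2\ge c\,(nm)^{-4/7}.
\]
\end{theorem}

A linear estimator therefore needs $m\gtrsim n^{3/4}$ to reach the rate $n^{-1}$. All linear estimators miss the minimax rate when $n^{2/5}\ll m\ll n^{3/4}$ under the even-spacing design, and when $m\ll n^{3/4}$ under the uniform design.

\section{A least favorable movement model}\label{sec:example}

We now construct the example behind the third term of Theorem~\ref{thm:unif}. This term matters only when $n$ is large and $m\le(\log n)^{3/2}$, which we assume. For this construction we redefine $r$ and introduce a short time scale $\tau$:
\[
r=\frac1{6\lceil m^{1/3}\rceil},\qquad \tau=\frac{r}{2\lceil rN^{1/4}\rceil}.
\]
Then $mr^3\le1$, $\tau\asymp N^{-1/4}$ and $\Lambda\asymp r\sqrt{\log N}$. We write $\ee=(1,0)$.

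\subsection{The measurement error}

Fix a smooth, positive, even density $f_0$ that is constant on $[-4,4]^2$ and is a multiple of $e^{-|x|}$ outside some disc. Call a function $g$ \emph{admissible} if it is supported in $[-4,4]^2$ and satisfies $\int g=0$, $\int xg=0$ and $\|g\|_{C^2}\le f_0(0)/2$. There is an absolute constant $M_0$ such that $f=f_0+g$ lies in $\mathcal E$ for all admissible $g$ and all $M\ge M_0$. These densities also satisfy
\begin{equation}\label{eq:ratio}
|\partial^\alpha f(x-y)|\le Cf(x)\qquad\text{for }|\alpha|\le2,\ |y|\le1 .
\end{equation}

For a $\Z^2$-periodic function $\gamma$, write $\hat\gamma(k)=\int_{[0,1]^2}\gamma(x)e^{-2\pi ik\cdot x}dx$. We use the following form of Wainger's example.

\begin{lemma}\label{lem:wainger}
For every sufficiently large $\omega$ there is a real, smooth, $\Z^2$-periodic function $\gamma$ with mean zero and $\|\gamma\|_{C^2}\le1$ such that
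\[
c\sqrt{\log\omega}\le\sum_{|k|\le\omega}|k_1\hat\gamma(k)|\le\sum_{k\in\Z^2}|k||\hat\gamma(k)|\le C\sqrt{\log\omega}.
\]
\end{lemma}

We apply the lemma with $\omega=N^{1/30}$. Take a smooth function that equals one on $[-2,2]^2$ and vanishes outside $[-3,3]^2$, and convolve it twice with the indicator of $[-\frac12,\frac12]^2$. The result $\chi$ equals one on $[-1,1]^2$. Both $\chi(x)$ and $x\chi(x)$ are orthogonal to $e^{2\pi ik\cdot x}$ for every nonzero $k\in\Z^2$. Our error density is
\begin{equation}\label{eq:f}
f(x)=f_0(x)+c_0r^2\chi(x)\gamma(x/r).
\end{equation}
Since $1/r$ is an integer, the second term is admissible for a small absolute constant $c_0$.

\subsection{The trajectories}

Cut the day into \emph{trips} of length $6r$. On each trip, let $\kappa(t)$ rise linearly from $0$ to $1$ during the first third, equal $1$ during the middle third, and fall linearly to $0$ during the last third. We call the middle third the \emph{stay}. Cut each stay into \emph{cells} of length $4\tau$. There are $1/(12\tau)$ cells in the day. Let $\mathcal T$ be the union of their first quarters.

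The parameter is a measurable velocity $v:[0,1]^2\times\mathcal T\to[-1,1]$. On the first quarter of the cell starting at $t_0$, put
\[
u_v(\zeta,t)=\int_{t_0}^tv(\zeta,s)\,ds.
\]
Extend $u_v$ to the cell by an even reflection about $t_0+\tau$ and then an odd reflection about $t_0+2\tau$. Set $u_v=0$ outside the stays. Then $u_v(\zeta,\cdot)$ is $1$-Lipschitz, is bounded by $\tau$, and has integral zero over every cell.

The trips are independent. On each one, the individual remains at the origin with probability $1/2$. Otherwise we draw $\zeta$ uniformly from $[0,1]^2$ and set
\begin{equation}\label{eq:traj}
S(t)=r\kappa(t)\zeta+u_v(\zeta,t)\,\ee .
\end{equation}
In words, the individual leaves home for a random nearby place, paces back and forth in a way that depends on the place, and returns. Assumption~\ref{ass:S} holds for every $v$.

\begin{proposition}\label{prop:example}
Consider the uniform design with $n$ sufficiently large and $m\le(\log n)^{3/2}$. Let the error density be \eqref{eq:f}, and let $F_v$ be the conditional GPS density under \eqref{eq:traj}. Every estimator, even one that knows the error density, satisfies
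\[
\sup_v\E_v\|\hat F-F_v\|^2\ge c\,(\Lambda/N)^{2/3}.
\]
\end{proposition}

The idea is as follows. A trip contains about $mr\asymp r^{-2}$ records, so its destination cannot be located much more precisely than $r$. To first order, the pacing enters $F_v$ through convolution with $r\partial_1\gamma$. The singular values of this convolution sum to about $r\sqrt{\log N}\asymp\Lambda$. This sum multiplies the effective dimension of the problem.

\section{Discussion and future directions}

We have found the minimax rate for the conditional GPS density under two designs, and shown that linear smoothing can be polynomially slower. Three questions remain open.

{\bf Computation.} Our estimator compares up to $\exp(CK^3)$ candidates and uses the constants $R,\bar v,M$. It establishes what is statistically possible but is not a practical algorithm. We do not know whether the same rates can be attained in polynomial time.

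{\bf A single time of day.} Our upper bounds control the error averaged over the day, whereas Theorem~7 of \citet{wu2025} applies at each fixed time. We do not claim that our rates hold at every fixed time.

{\bf Irregular timestamps.} Real devices record in bursts and leave long gaps. The accuracy of the pilot location then varies over the day, and it would be interesting to know what replaces the factor $m^{-2/9}$.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Assumptions}\label{sec:ass}

\begin{assumption}\label{ass:S}
For fixed $R,\bar v\ge1$, almost surely $|S(t)|\le R$ and $|S(t)-S(t')|\le\bar v\,d_T(t,t')$ for all $t,t'$.
\end{assumption}

This is the speed condition of \citet{wu2025}, restricted to a bounded region.

\begin{assumption}\label{ass:f}
For fixed $M\ge M_0$, the density $f_\epsilon$ belongs to the class $\mathcal E$ of $C^2$ probability densities $f$ on $\R^2$ with mean zero and $|\partial^\alpha f(x)|\le Me^{-|x|}$ for all $x$ and $|\alpha|\le2$.
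\end{assumption}

This is their smoothness condition with a tail bound added. For suitable $M$, it covers any centered Gaussian density and any centered, compactly supported $C^2$ density. The absolute constant $M_0$ was fixed in Section~\ref{sec:example}. The lower limits on $R,\bar v,M$ are needed only for the lower bounds.

\section{Proofs}

We use the lemmas of Le Cam, Assouad and Fano \citep[Chapter~2]{tsybakov2009} and two facts about covering numbers.
\begin{itemize}
\item[(F1)] \citep{kt1961} Consider either the functions on $[0,1]^2$ with $C^2$ norm at most $A$, or the functions on $[0,1]$ with supremum norm and Lipschitz constant at most $A$. Each set can be covered by at most $\exp(CA/\delta)$ balls of radius $\delta$ in the supremum norm. One ball suffices when $\delta\ge A$.
\item[(F2)] \citep{carl1981} Suppose that the $p$th largest singular value of a compact operator between Hilbert spaces is at most $A/p$ for all $p$. Then, for every integer $p\ge1$, the image of the unit ball can be covered by $2^p$ balls of radius $CA/p$.
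\end{itemize}
We write $\mathcal F$ for the unitary Fourier transform with kernel $e^{-i\xi\cdot x}/(2\pi)$. We also fix a nonzero smooth function $\beta$, supported in $(\frac14,\frac34)^2$, with $\int\beta=0$, $\int x\beta=0$ and $\|\beta\|_{C^2}\le1$.

\subsection{Proof of Lemma~\ref{lem:local}}

Put $h=h_j=r2^{-j}$ and
\begin{equation}\label{eq:aj}
a_j^2=\int|\mathcal Fg(\xi)|^2|\xi|^4\min\bigl\{(h|\xi|)^2,(h|\xi|)^{-2}\bigr\}\,d\xi .
\end{equation}
The sum over $j$ of the minima is bounded uniformly in $\xi$. Hence $\sum_ja_j^2\le C\|\nabla^2g\|^2\le C$.

We use a grid that becomes coarser away from the origin. Let $\vartheta(s)=s/(1-|s|)$ for $|s|<1$. Take as nodes the points whose two coordinates lie in $\{r\vartheta(p2^{-j}):p\in\Z,\ |p|<2^j\}$. There are fewer than $4^{j+1}$ nodes. Write each coordinate of $y$ as $r\vartheta(s)$ and round $s$ toward zero to a multiple of $2^{-j}$. Since $\vartheta'=(1+|\vartheta|)^2$, this gives a node $w$ with
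\[
|y-w|\le2h(1+|y|/r)^2 .
\]

Define $\bar g$ by $\mathcal F\bar g=\mathcal Fg\cdot1\{|\xi|\le1/h\}$. Let $V_j$ be spanned by the first and second partial derivatives of $\bar g(\cdot-w)$ over all nodes $w$. Approximate $\partial_\nu g(\cdot-y)$ by
\[
\partial_\nu\bar g(\cdot-w)-(y-w)\cdot\nabla\partial_\nu\bar g(\cdot-w)\in V_j.
\]
By Plancherel's theorem and the bound $|e^{-is}-1+is|\le s^2$, the squared error is at most
\[
\int_{|\xi|>1/h}|\mathcal Fg|^2|\xi|^2+|y-w|^4\int_{|\xi|\le1/h}|\mathcal Fg|^2|\xi|^6\le16(1+|y|/r)^8h^2a_j^2 .
\]
This proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:list}}

{\bf Step 1 (rank).}
Let $J=\max_lj(l)$. If $j(l)=j\ge1$, then \eqref{eq:jl} gives $l<K^2ra_{j-1}4^{1-j}$. In particular $4^J\le CK^2$. Counting the indices $l$ with $j(l)=j$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:dim}
\sum_{l=1}^{K^2}4^{j(l)}\le K^2\Bigl(1+4r\sum_{j<J}a_j\Bigr)\le CK^2\bigl(1+r\sqrt{\log K}\bigr)\le C\Lambda K^2 .
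\end{equation}
The last step uses $K\le3N$ and the boundedness of $K^{-1}\sqrt{\log K}$ and $m^{-1/3}\sqrt{\log m}$. This proves the rank bound.

{\bf Step 2 (accuracy of the pilot).}
Write $S=S_1$ and $q=q_{1,I}$. Let $Z$ be $S(t_I)$ rounded to $\rho\Z^2$. It takes values in a fixed set $\mathcal Z$ of at most $CK^2$ points. Put $\Gamma=1+|Z-q|/r$. We claim that
\begin{equation}\label{eq:pilot}
\E[\Gamma^8\mid S]\le C .
\end{equation}
The pilot error before rounding is at most $2R$, so the claim is trivial for bounded $m$. For large $m$, the window contains at least $m^{2/3}/4$ pilot records. This always holds under the even-spacing design. Under the uniform design it fails with probability at most $\exp(-cm^{2/3})$, by Chernoff's bound. When it holds, the pilot error is at most $\bar vm^{-1/3}+|\bar\epsilon|$, where $\bar\epsilon$ is the average of the measurement errors in the window. Given the timestamps, $\E|\bar\epsilon|^8\le Cm^{-8/3}$ by the Marcinkiewicz--Zygmund inequality. The two roundings add at most $2r$, and \eqref{eq:pilot} follows.

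{\bf Step 3 (expansion).}
On $I$, the path $u=S-Z$ lies in the set $\mathcal U$ of $\bar v$-Lipschitz paths bounded by $(1+\bar v)\rho$. Write $u=\sum_{l\ge0}u_l\phi_l$ with $u_l\in\R^2$. Parseval's identity for $u'$ gives
\begin{equation}\label{eq:energy}
\sum_ll^2|u_l|^2\le C\rho^2 .
\end{equation}
We have $g_S=g(\cdot-Z)-\nabla g(\cdot-Z)\cdot u+Q(Z,u)$, where
\[
Q(z,u)(x,t)=g(x-z-u(t))-g(x-z)+\nabla g(x-z)\cdot u(t).
\]
Note that $Q(z,0)=0$. Since $\|\nabla g(\cdot-y)-\nabla g\|\le C|y|$, we also have
\[
\|Q(z,u)-Q(z,\tilde u)\|_I\le C\rho\|u-\tilde u\|_\infty\qquad(u,\tilde u\in\mathcal U).
\]

By (F1), there are nets $\mathcal U_j\subset\mathcal U$ of radius $(1+\bar v)\rho2^{-j}$ with $\log|\mathcal U_j|\le C2^j$ and $\mathcal U_0=\{0\}$. Let $u^{(j)}$ be a point of $\mathcal U_j$ nearest to $u$, and let $J'=\lceil\log_2K\rceil$. For $1\le j\le J'$, define
\[
\eta_j=(\Id-\Pi_q)\bigl[Q(Z,u^{(j)})-Q(Z,u^{(j-1)})\bigr],\qquad\text{so that}\quad\|\eta_j\|_I\le C\rho^22^{-j}.
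\]
Let $d_{j,\nu}(z,q)$ be the residual of $\partial_\nu g(\cdot-z)$ after projection onto $V_j(\cdot-q)$. For $1\le l\le K^2$, define
\[
b_l=\sum_{\nu=1}^2u_{l,\nu}\,d_{j(l),\nu}(Z,q).
\]
By Lemma~\ref{lem:local}, $\|b_l\|\le C\Gamma^4r2^{-j(l)}a_{j(l)}|u_l|$.

Let $W_0$ be the span of the functions $g(\cdot-z)$ and $\partial_\nu g(\cdot-z)$ for $z\in\mathcal Z$, regarded as constant in time. The projection $\Pi_q$ annihilates $W_0$. Therefore, for some $w_0\in W_0$,
\begin{equation}\label{eq:decomp}
\Bigl\|\E[(\Id-\Pi_q)g_S]-\Bigl(w_0-\sum_{l=1}^{K^2}(\E b_l)\otimes\phi_l+\sum_{j=1}^{J'}\E\eta_j\Bigr)\Bigr\|_I\le C\rho^3 .
\end{equation}
Here we discarded the frequencies $l>K^2$, for which $\sum_{l>K^2}|u_l|^2\le C\rho^6$ by \eqref{eq:energy}. We also discarded $Q(Z,u)-Q(Z,u^{(J')})$, whose norm is at most $C\rho^3$.

{\bf Step 4 (sampling).}
We replace the expectations of $b_l$ and $\eta_j$ in \eqref{eq:decomp} by averages over independent copies of $(S,q)$. The copies come in independent batches of two kinds.

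For each $0\le j\le J$, take a batch of $4^j$ copies and use it for every $\E b_l$ with $j(l)=j$. The $\phi_l$ are orthonormal. By \eqref{eq:jl}, \eqref{eq:pilot} and \eqref{eq:energy}, the expected squared error is at most
\[
C\sum_{l=1}^{K^2}\bigl(ra_{j(l)}4^{-j(l)}\bigr)^2\,\E\bigl[\Gamma^8|u_l|^2\bigr]\le C\rho^4\,\E\sum_ll^2|u_l|^2\le C\rho^6 .
\]

For each $1\le j\le J'$, take a batch of $k_j=\lceil K^23^{-j}\rceil$ copies and use it for $\E\eta_j$. The expected squared error is at most $C\sum_j\rho^44^{-j}/k_j\le C\rho^6$. Since $3^{J'}\le4K^2$, we have $k_j\le5K^23^{-j}$.

There are at most $CK^2$ copies in all, so the sum of their values of $\Gamma$ has expectation at most $CK^2$. By Markov's inequality, some realization has total squared error at most $C\rho^6$ and also satisfies
\begin{equation}\label{eq:budget}
\sum_{\rm copies}\Gamma\le C_1K^2,
\end{equation}
where $C_1$ depends only on $R,\bar v,M$.

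The resulting approximation lies in the space $W$ spanned by $W_0$, the sampled functions $\eta_j$, and the functions $d_{j(l),\nu}(Z,q)\otimes\phi_l$ with $(Z,q)$ taken from the batch used for $l$. By \eqref{eq:dim}, $\dim W\le C\Lambda K^2$.

{\bf Step 5 (counting).}
The space $W$ depends on the copies only through their \emph{labels}. The label is $(Z,q)$ in a batch of the first kind and $(Z,q,u^{(j)},u^{(j-1)})$ in a batch of the second kind. Let $\mathcal W_{g,I}$ consist of the spaces generated by all arrays of labels that satisfy \eqref{eq:budget}. This list does not depend on $(P_S,f_\epsilon)$.

The order within a batch is irrelevant, so we may sort each batch by $Z$. In a batch of size $k\le CK^2$, the values of $Z$ can be chosen in $\binom{|\mathcal Z|+k-1}{k}\le(CK^2/k)^k$ ways. The logarithm of the number of choices for all values of $Z$ and all net points is thus at most
\[
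\sum_{j\le J}4^j\log\frac{CK^2}{4^j}+\sum_{j\le J'}5K^23^{-j}\bigl\{\log(C3^j)+C2^j\bigr\}\le CK^2 .
\]
Given the values of $Z$, the number of choices for the values of $q$ that satisfy \eqref{eq:budget} is at most
\[
e^{C_1K^2}\prod_{\rm copies}\ \sum_{q\in r\Z^2}e^{-1-|Z-q|/r}\le e^{CK^2}.
\]
This completes the proof. \qed

\subsection{Proof of the upper bounds in Theorems~\ref{thm:even} and \ref{thm:unif}}\label{sec:upper}

The case $n=1$ is trivial because $\|F\|^2\le M$. Let $n\ge2$. Put $\Delta=1/m$ under the even-spacing design and $\Delta=0$ under the uniform design. In both cases $|T_{i,j}-t_{i,2j-1}|\le5\Delta$. Given $S_i$ and the pilot records, the points $Y_{i,1},\ldots,Y_{i,m_1}$ are independent. The average $p_i$ of their densities depends only on $S_i$ and satisfies
\begin{equation}\label{eq:pi}
0\le p_i\le M,\qquad\|p_i\|^2\le M,\qquad\|p_i-(f_\epsilon)_{S_i}\|\le C\Delta .
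\end{equation}

{\bf Number of candidates.}
On the square $k+[0,1]^2$, $k\in\Z^2$, the members of $\mathcal E$ have $C^2$ norm at most $Ce^{-|k|}$. Apply (F1) on this square with radius $c\rho^3e^{-|k|/2}$, and take the product of these covers. For small $c$, this covers $\mathcal E$ by $L^2$ balls of radius $\rho^3/2$. The logarithm of their number is at most $C\rho^{-3}\sum_ke^{-|k|/2}$. Moving the centers into $\mathcal E$ gives $\log|\mathcal G|\le CK^3$. By Proposition~\ref{prop:list}, there are at most $\exp(CK^3)$ candidates.

{\bf One good candidate.}
Choose $g\in\mathcal G$ with $\|g-f_\epsilon\|\le\rho^3$, and choose the spaces $W_I$ provided by Proposition~\ref{prop:list}. The operator $A_1$ has norm at most $2$ and rank at most $C\Lambda K^3$. Hence
\[
\int\|A_1(\cdot,y)\|^2dy\le C\Lambda K^3 .
\]
The days contribute IID terms to \eqref{eq:cand}. Conditioning on the trajectory and the pilot records and using \eqref{eq:pi}, we obtain $\E\tilde F=\E[A_1p_1]$ and
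\[
\E\|\tilde F-\E\tilde F\|^2\le\frac1{n_1}\Bigl(4M+\frac{CM\Lambda K^3}{m_1}\Bigr).
\]
Since $\Id-A_1=(\Id-P)(\Id-\Pi_1)$ and $P$ is not random,
\[
F-\E\tilde F=(F-\E g_{S_1})+(\Id-P)\,\E[(\Id-\Pi_1)g_{S_1}]+\E[A_1(g_{S_1}-p_1)] .
\]
The three terms have norms at most $\rho^3$, $C\rho^3$ and $C(\rho^3+\Delta)$. Truncation to $[0,M]$ cannot increase the error. This candidate therefore has risk at most
\begin{equation}\label{eq:good}
C\bigl(n^{-1}+\Delta^2+K^{-6}+\Lambda K^3/N\bigr).
\end{equation}

{\bf Selection.}
Condition on the fitting days and on the trajectories of the other days. The $L=(n-n_1)m_1\ge N/6$ held-out points are then independent. Their average density is $\bar p=(n-n_1)^{-1}\sum_{i>n_1}p_i\le M$. Let $G_0$ be a candidate closest to $\bar p$, and put $\mathbb G(G)=L^{-1}\sum G(Y_{i,j})-\langle G,\bar p\rangle$, the sum being over the held-out points. The definition of $\hat F_*$ gives
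\[
\|\hat F_*-\bar p\|^2\le\|G_0-\bar p\|^2+2\,\mathbb G(\hat F_*-G_0).
\]
For each candidate $G$ we have $|G-G_0|\le M$, and $\mathbb G(G-G_0)$ has variance at most $M\|G-G_0\|^2/L$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-s}$ all candidates satisfy
\[
\mathbb G(G-G_0)\le\tfrac18\|G-G_0\|^2+C(K^3+s)/L .
\]
On this event, $\|\hat F_*-\bar p\|^2\le3\|G_0-\bar p\|^2+C(K^3+s)/L$. Moreover, $\E\|\bar p-F\|^2\le C(n^{-1}+\Delta^2)$ by \eqref{eq:pi}. Integrating over $s$ shows that the risk of $\hat F_*$ also satisfies \eqref{eq:good}.

Since $\Lambda\le N$, we have $K\asymp(N/\Lambda)^{1/9}$. Therefore
\[
\E\|\hat F_*-F\|^2\le C\bigl\{n^{-1}+\Delta^2+(\Lambda/N)^{2/3}\bigr\}.
\]
This is the upper bound in Theorem~\ref{thm:unif}. The upper bound in Theorem~\ref{thm:even} follows because
\[
(\Lambda/N)^{2/3}\le(n^{-1})^{2/3}(m^{-2})^{1/3}+C(n^{-1})^{5/9}(m^{-2})^{4/9}\le C(n^{-1}+m^{-2}).
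\]

Finally, suppose that third derivatives also obey the bound in Assumption~\ref{ass:f}, and take $\mathcal G$ inside this smaller class. Then \eqref{eq:aj} gives $a_j\le C2^{-j}$, so the sum in \eqref{eq:dim} is at most $CK^2$. The whole argument applies with $\Lambda$ replaced by $1$. \qed

\subsection{Proof of the lower bounds in Theorems~\ref{thm:even} and \ref{thm:unif}}

We give three elementary lower bounds for $\mathcal R^{\rm av}_{n,m}$, and hence for $\mathcal R_{n,m}$.

{\bf The term $n^{-1}$.}
Fix any error density. Let $S\equiv\ee$ with probability $\frac12\pm\frac1{4\sqrt n}$, and let $S\equiv0$ otherwise. The two laws of the data have bounded Kullback--Leibler divergence, even if the trajectories are revealed. The two average densities are $\|f_\epsilon(\cdot-\ee)-f_\epsilon\|/(2\sqrt n)$ apart. Le Cam's lemma gives the bound $c/n$.

{\bf The term $m^{-2}$.}
Under the even-spacing design, take $f_\epsilon=f_0$. Compare $S\equiv0$ with $S(t)=s(t)\ee$, where $s(t)=\min_jd_T(t,t_{1,j})$. The data have the same law in both cases. The difference of the average densities has Fourier transform
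\[
\mathcal Ff_0(\xi)\int_0^1\bigl(e^{-i\xi_1s(t)}-1\bigr)dt .
\]
For $0\le\xi_1\le1$, the integral has modulus at least $\int_0^1\sin(\xi_1s(t))\,dt\ge\xi_1/(8m)$. As $\mathcal Ff_0$ does not vanish near the origin, the two targets are at least $c/m$ apart. This completes the proof of Theorem~\ref{thm:even}.

{\bf The term $N^{-2/3}$.}
For $h$ with $1/h$ an integer, and for signs $\theta_z$ indexed by $z\in h\Z^2\cap[0,1)^2$, put
\begin{equation}\label{eq:bumps}
g_z(x)=c_0h^2\beta\Bigl(\frac{x-z}h\Bigr),\qquad f_\theta=f_0+\sum_z\theta_zg_z .
\end{equation}
The sum is admissible when $c_0$ is small. Take $S\equiv0$ and $1/h=\lceil N^{1/6}\rceil$. Changing one sign changes $f_\theta$ by order $h^6$ in both squared $L^2$ distance and $\chi^2$ divergence. Since $Nh^6\le1$, Assouad's lemma gives the bound $ch^{-2}h^6\ge cN^{-2/3}$.

If $n$ is bounded or $m>(\log n)^{3/2}$, then $\Lambda\le C$ and these bounds prove Theorem~\ref{thm:unif}. In the remaining case we combine the bound $c/n$ with Proposition~\ref{prop:example}. \qed

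\subsection{Proof of Theorem~\ref{thm:linear}}

Let $1/h=\lceil N^{1/7}\rceil$. By the previous subsection, we may assume that $N$ is large. Under the even-spacing design we may also assume $m\ge1/h$, since otherwise $m^{-2}\ge h^4$. Cut the day into intervals $I$ of length $h$. Each contains at most $2Nh$ timestamps. This holds always under the even-spacing design. Under the uniform design it holds for all $I$ with probability at least $1-1/(Nh^2)\ge1/2$, by Chebyshev's inequality. We condition on timestamps with this property.

Let $\lambda_I(t)$ be half the distance from $t$ to the nearer endpoint of $I$ when $t\in I$, and zero otherwise. For signs $\sigma_I$, consider the deterministic trajectory $\sum_I\sigma_I\lambda_I(t)\ee$ and the error density $f_\theta$ of \eqref{eq:bumps}. Call the resulting conditional density $F_{\theta,\sigma}$. Then
\begin{equation}\label{eq:alt}
F_{\theta,\sigma}-F_{-\theta,\sigma}-F_{\theta,-\sigma}+F_{-\theta,-\sigma}=\sum_{z,I}\theta_z\sigma_IH_{z,I},
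\end{equation}
where
\[
H_{z,I}(x,t)=2g_z(x-\lambda_I(t)\ee)-2g_z(x+\lambda_I(t)\ee).
\]
This function is supported in $(z+[0,h)^2)\times I$, is bounded by $Ch^2$, and has integral zero in $x$. By scaling, $\|H_{z,I}\|^2=ch^7$.

Let $\mathcal Q$ be the conditional risk of $\hat F$ at $(S\equiv0,f_0)$ plus its conditional risk averaged over uniform signs $(\theta,\sigma)$. It suffices to prove $\mathcal Q\ge ch^4$, so assume $\mathcal Q<\infty$. At $(S\equiv0,f_0)$ the summands in \eqref{eq:linear} are independent. They therefore have finite variances, and their centered versions $\bar k_{i,j}$ satisfy
\[
\sum_{i,j}\int\|\bar k_{i,j}(x)\|^2f_0(x)\,dx\le\mathcal Q .
\]

By linearity, the alternating sum of the four expectations of $\hat F$ corresponding to \eqref{eq:alt} equals $\sum_{z,I}\theta_z\sigma_IB_{z,I}$, where
\[
B_{z,I}=\sum_{(i,j):\,t_{i,j}\in I}\int\bar k_{i,j}(x)H_{z,I}(x,t_{i,j})\,dx .
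\]
The Cauchy--Schwarz inequality gives
\[
\|B_{z,I}\|^2\le CNh^7\sum_{(i,j):\,t_{i,j}\in I}\int_{z+[0,h)^2}\|\bar k_{i,j}(x)\|^2dx .
\]
Since $Nh^7\le1$ and $f_0$ is a positive constant on $[0,1]^2$, we get $\sum_{z,I}\|B_{z,I}\|^2\le C\mathcal Q$.

The products $\theta_z\sigma_I$ are orthonormal random variables. Hence $\sum_{z,I}\|B_{z,I}-H_{z,I}\|^2$ is the mean squared norm of an alternating sum of four biases, and so is at most $16\mathcal Q$. We conclude that $ch^4=\sum_{z,I}\|H_{z,I}\|^2\le C\mathcal Q$. \qed

\subsection{Proof of Lemma~\ref{lem:wainger}}

Let $J=\lfloor\frac14\log_2\omega\rfloor$. Cut the unit square into $J$ vertical strips of equal width, indexed by $j=J+1,\ldots,2J$. For large $J$, strip $j$ contains at least $4^j/(2J)$ dyadic squares of side $2^{-j}$. On each of these squares, with lower left corner $z$, place the bump $\pm4^{-j}\beta(2^j(x-z))$ with an independent uniform sign. Let $\gamma$ be the periodic extension of the sum. It has mean zero. The supports are disjoint, so $\|\gamma\|_{C^2}\le1$ and $\|\gamma\|_{C^3}\le C\omega$.

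The Cauchy--Schwarz inequality and Parseval's identity give
\[
\sum_k|k||\hat\gamma(k)|\le C\Bigl(\sum_{0<|k|\le\omega}|k|^{-2}\Bigr)^{1/2}+C\omega\Bigl(\sum_{|k|>\omega}|k|^{-4}\Bigr)^{1/2}\le C\sqrt{\log\omega}.
\]

For the lower bound, put $\hat\beta(\xi)=\int\beta(x)e^{-2\pi i\xi\cdot x}dx$. Khintchine's inequality shows that, for every $k$ and every strip $j$,
\[
\E|\hat\gamma(k)|\ge cJ^{-1/2}8^{-j}|\hat\beta(2^{-j}k)| .
\]
Fix a closed disc $O$ on which $\xi_1\hat\beta(\xi)\neq0$, small enough that its dilates $2^jO$ are disjoint. For large $J$, the disc $2^jO$ contains at least $c4^j$ lattice points $k$. All of them satisfy $|k|\le\omega$ and $|k_1|\ge c2^j$. Each strip thus contributes at least $cJ^{-1/2}$ to $\E\sum_{|k|\le\omega}|k_1\hat\gamma(k)|$. For some choice of signs, the sum is at least $c\sqrt J$. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

Equip $[0,1]^2$ and $\mathcal T$ with their uniform probability measures. Every velocity $v$ then lies in the unit ball of $L^2([0,1]^2)\otimes L^2(\mathcal T)$. Let $\mathsf V$ be the operator on $L^2(\mathcal T)$ that integrates from the start $t_0$ of the current cell. For each cell, it has the singular values and right singular functions
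\begin{equation}\label{eq:volterra}
\frac{\tau}{\pi(l-\frac12)},\qquad\cos\Bigl(\frac{\pi(l-\frac12)(t-t_0)}\tau\Bigr),\qquad l\ge1 .
\end{equation}
Put $\delta=c_*(\Lambda/N)^{1/3}$, where $c_*\in(0,1)$ will be chosen at the end. The constants $c,C$ below do not depend on $c_*$, although the required size of $n$ may.

The first lemma produces many well-separated targets.

\begin{lemma}\label{lem:packing}
There is a finite set $\mathcal P$ of velocities with $\log|\mathcal P|\ge c\Lambda/\delta$ such that $\|F_v-F_{v'}\|\ge c\delta$ for all distinct $v,v'\in\mathcal P$.
\end{lemma}

\begin{proof}
For $t\in\mathcal T$ we have
\[
F_v(x,t)=\tfrac12f(x)+\tfrac12\int_{[0,1]^2}f\bigl(x-r\zeta-u_v(\zeta,t)\ee\bigr)\,d\zeta .
\]
If $x\in[0,1]^2$, then $\partial_1f(x-r\zeta)=c_0r(\partial_1\gamma)(x/r-\zeta)$. Let $\mathsf G$ be convolution with $r\partial_1\gamma$ on the unit torus. Expand to first order in $u_v$, restrict to $[0,1]^2\times\mathcal T$, and recall that $1/r$ is an integer. This gives
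\begin{equation}\label{eq:sep}
\|F_v-F_{v'}\|\ge c\|(\mathsf G\otimes\mathsf V)(v-v')\|-C\tau^2 .
\end{equation}

The singular values of $\mathsf G$ are $s_k=2\pi r|k_1\hat\gamma(k)|$, $k\in\Z^2$. Since $s_k=s_{-k}$, the real trigonometric basis serves as its right singular functions. Let $\mathcal L$ be spanned by the products of these with the functions in \eqref{eq:volterra}, over all cells, all $|k|\le\omega$, and all $l\le s_k\tau/(\pi\delta)$. Let $P_{\mathcal L}$ be the orthogonal projection onto $\mathcal L$. Then
\begin{equation}\label{eq:top}
\|(\mathsf G\otimes\mathsf V)w\|\ge\delta\|P_{\mathcal L}w\|\qquad\text{for all }w .
\end{equation}
By Lemma~\ref{lem:wainger}, the dimension $D$ of $\mathcal L$ satisfies
\[
D\ge\frac1{12\tau}\sum_{|k|\le\omega}\Bigl(\frac{s_k\tau}{\pi\delta}-1\Bigr)\ge\frac{c\Lambda}\delta-CN^{19/60}.
\]
Since $\Lambda/\delta\ge N^{1/3}$, we have $D\ge c\Lambda/\delta$ for large $n$.

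Let $\mathcal P$ be a maximal set of velocities with $\|P_{\mathcal L}(v-v')\|\ge1/8$ for all distinct members. It is finite because $D$ is finite. To bound its size from below, let $\xi$ be a standard Gaussian element of $\mathcal L$ divided by $\sqrt D$. Each cell carries $12\tau D$ of the orthonormal product functions, and their squares are bounded by $4/(12\tau)$. So the pointwise variance $\sigma^2$ of $\xi$ is at most $4$. Its average is $1$, and hence
\[
\E\sup_{|v|\le1}\langle\xi,v\rangle=\E\|\xi\|_{L^1}=\sqrt{2/\pi}\int\sigma\ge\tfrac12\sqrt{2/\pi}>\tfrac38 .
\]
On the other hand, $\langle\xi,v\rangle=\langle\xi,P_{\mathcal L}v\rangle$ is centered Gaussian with variance at most $1/D$. By the maximality of $\mathcal P$,
\[
\E\sup_{|v|\le1}\langle\xi,v\rangle\le\tfrac18\E\|\xi\|+\E\max_{v\in\mathcal P}\langle\xi,v\rangle\le\tfrac18+\sqrt{2\log|\mathcal P|/D}.
\]
Thus $\log|\mathcal P|\ge D/32$. The separation follows from \eqref{eq:sep} and \eqref{eq:top}, because $\tau^2\asymp N^{-1/2}=o(\delta)$.
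\end{proof}

The second lemma bounds the information in the joint law of the dependent records. Recall that the nuclear norm of an operator is the sum of its singular values.

\begin{lemma}\label{lem:info}
Let $\mathbb P_v$ be the law of all the data. There is an operator $\Psi$ from $L^2([0,1]^2)$ to a Hilbert space, with nuclear norm at most $C\Lambda$, such that for all velocities $v,v'$,
\[
\KL(\mathbb P_v,\mathbb P_{v'})\le CN\|(\Psi\otimes\mathsf V)(v-v')\|^2+Cm^4 .
\]
\end{lemma}

\begin{proof}
{\bf Step 1 (reduction to one trip).}
Given the timestamps, records from different days or different trips are independent. The divergence is therefore a sum over days and trips. The contribution of a trip $B$ equals the divergence in a one-day experiment in which the individual remains at the origin outside $B$. We work in that experiment, so $\kappa$ and $u_v$ now vanish outside $B$.

Let $\mu$ be the law of a pair $(X,T)$ with $X\sim f$ and $T$ uniform and independent of $X$. All expectations in this proof are under products of $\mu$. Put $\ell(x;y)=f(x-y)/f(x)$. By \eqref{eq:ratio}, $\ell$ and its first two derivatives in $y$ are bounded for $|y|\le1$. Also $\E\ell(X;y)=1$. The density of the $m$ records with respect to $\mu^m$ is
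\[
L_v=\frac12+\frac12\int_{[0,1]^2}\prod_{j=1}^m\ell\bigl(X_j;\,r\kappa(T_j)\zeta+u_v(\zeta,T_j)\ee\bigr)\,d\zeta .
\]
Since $L_{v'}\ge1/2$, comparison with the $\chi^2$ divergence bounds the contribution of $B$ by $2\E(L_v-L_{v'})^2$.

{\bf Step 2 (linearization).}
Replace $u_v$ by $\theta u_v$ in the product, with $\theta\in[0,1]$. Each factor has mean one and differs from one by at most $Cr1\{T_j\in B\}$. Its second moment is therefore at most $1+Cr^3\le1+C/m$. Its first two derivatives in $\theta$ are bounded by $C\tau$ and $C\tau^2$. By independence, the second derivative of the product has $L^2$ norm at most $Cm^2\tau^2$.

Write $w=u_v-u_{v'}$ and $\psi_\zeta(x,t)=\ell(x;r\kappa(t)\zeta)$. The function $w$ vanishes outside the stay, and $\kappa=1$ on the stay. Taylor's formula in $\theta$ shows that $2(L_v-L_{v'})$ is within $Cm^2\tau^2$ in $L^2$ of $\sum_j\Xi_j$, where
\[
\Xi_j=\int_{[0,1]^2}w(\zeta,T_j)\,\partial_{y_1}\ell(X_j;r\zeta)\prod_{j'\ne j}\psi_\zeta(X_{j'},T_{j'})\,d\zeta .
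\]

The variables $\Xi_j$ are orthogonal. Indeed, $\Xi_j$ vanishes unless $T_j$ is in the stay, and its integral over $T_j$ in the stay is zero. For $j'\ne j$, the variable $\Xi_{j'}$ is constant as $T_j$ ranges over the stay.

Put $\Phi(\zeta)=\psi_\zeta^{\otimes(m-1)}\in L^2(\mu^{m-1})$ and define
\[
\Psi a=\int_{[0,1]^2}a(\zeta)\,\partial_{y_1}\ell(\cdot\,;r\zeta)\otimes\Phi(\zeta)\,d\zeta\ \in\ L^2(f)\otimes L^2(\mu^{m-1}).
\]
Then $\E\Xi_j^2=\int_B\|\Psi w(\cdot,t)\|^2dt$. The trips are translates of one another, so $\|\Psi a\|$ does not depend on $B$. Summing over records, trips and days gives
\[
\KL(\mathbb P_v,\mathbb P_{v'})\le CN\int_0^1\|\Psi(u_v-u_{v'})(\cdot,t)\|^2dt+Cnr^{-1}m^4\tau^4 .
\]
By the reflections that define $u_v$, the integral equals $\frac13\|(\Psi\otimes\mathsf V)(v-v')\|^2$. The last term is at most $Cm^4$, because $n\tau^4\le C/m$ and $r^{-1}\le Cm$.

{\bf Step 3 (smoothness of $\Phi$).}
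For $\zeta,\zeta'\in[-1,2]^2$,
\[
\langle\Phi(\zeta),\Phi(\zeta')\rangle=\bigl(1+\eta(\zeta,\zeta')\bigr)^{m-1},\qquad\eta(\zeta,\zeta')=\E\bigl[(\psi_\zeta-1)(\psi_{\zeta'}-1)\bigr].
\]
The function $\psi_\zeta-1$ and its first two derivatives in $\zeta$ are bounded by $Cr1\{t\in B\}$. Hence $\eta$ and its derivatives of order at most two in each argument are bounded by $Cr^3\le C/m$. The corresponding derivatives of $(1+\eta)^{m-1}$ are then bounded by $C$, since every factor of order $m$ comes with a derivative of $\eta$. Setting $\zeta'=\zeta$ gives $\|\partial^\alpha\Phi(\zeta)\|\le C$ for $|\alpha|\le2$.

{\bf Step 4 (nuclear norm).}
Suppose that $\Theta$ is a Hilbert-valued function on $[-1,2]^2$ with $C^2$ norm at most $C$. We claim that the operator $a\mapsto\int_{[0,1]^2}a(\zeta)\Theta(\zeta)\,d\zeta$ has nuclear norm at most $C$. To see this, multiply $\Theta$ by a smooth cutoff that equals one on $[0,1]^2$, and expand the product in a Fourier series on $[-1,2]^2$. The norms of the coefficients have a bounded sum, by Parseval's identity, the Cauchy--Schwarz inequality and $\sum_{k\in\Z^2}(1+|k|)^{-4}<\infty$. Each term of the series gives an operator of rank one, which proves the claim. Complex scalars are harmless here, since complexification preserves singular values.

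By Step 3, the claim applies to
\[
\Theta(\zeta)=\frac{\varphi(\cdot-r\zeta)}{f}\otimes\Phi(\zeta),\qquad\varphi\in\{\partial_1f_0,\ \partial_1\chi,\ \chi\}.
\]
Now $\partial_{y_1}\ell(x;r\zeta)=-\partial_1f(x-r\zeta)/f(x)$, and \eqref{eq:f} gives
\[
\partial_1f(x-r\zeta)=\partial_1f_0(x-r\zeta)+c_0\sum_{k\ne0}\hat\gamma(k)\,e^{2\pi ik\cdot x/r}e^{-2\pi ik\cdot\zeta}\,\bigl(r^2\partial_1\chi+2\pi ik_1r\chi\bigr)(x-r\zeta).
\]
The two exponentials act as unitary operators on the range and on the domain, so they do not change nuclear norms. The nuclear norm of $\Psi$ is therefore at most $C(1+r\sum_k|k||\hat\gamma(k)|)$. By Lemma~\ref{lem:wainger}, this is at most $C\Lambda$.
\end{proof}

We can now prove Proposition~\ref{prop:example}. Let $\varsigma_1,\varsigma_2,\ldots$ be the singular values of $\Psi$. By \eqref{eq:volterra}, the number of singular values of $\Psi\otimes\mathsf V$ that exceed $\lambda>0$ is at most
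\[
\frac1{12\tau}\sum_a\frac{2\varsigma_a\tau}{\pi\lambda}\le\frac{C\Lambda}\lambda .
\]
So its $p$th singular value is at most $C\Lambda/p$.

Apply (F2) with $p=\lfloor\frac12\log_2|\mathcal P|\rfloor\ge c\Lambda/\delta$. The image of $\mathcal P$ under $\Psi\otimes\mathsf V$ is covered by at most $|\mathcal P|^{1/2}$ balls of radius $C\delta$. One of these balls contains the image of a subset $\mathcal P'$ with $|\mathcal P'|\ge|\mathcal P|^{1/2}$. In particular, $\log|\mathcal P'|\ge c\Lambda/\delta$. By Lemma~\ref{lem:info}, all $v,v'\in\mathcal P'$ satisfy
\[
\KL(\mathbb P_v,\mathbb P_{v'})\le C(N\delta^2+m^4)\le Cc_*^3\,\Lambda/\delta+C(\log n)^6 .
\]
For $c_*$ small and $n$ large, this is at most $\frac1{10}\log|\mathcal P'|$. The targets $F_v$, $v\in\mathcal P'$, are $c\delta$-separated by Lemma~\ref{lem:packing}. Fano's lemma now gives
\[
\sup_v\E_v\|\hat F-F_v\|^2\ge c\delta^2=c\,c_*^2(\Lambda/N)^{2/3}
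\]
for every estimator $\hat F$. \qed

\end{document}
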